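\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mH}{\mathcal{H}^1}
\newcommand{\res}{\mathbin{\llcorner}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\minimize}{minimize}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\journal{}

\begin{document}

\begin{frontmatter}
\title{A gradient gap for Huber-smoothed TV in two-dimensional Poisson image deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the images obtained when the TV regularizer in Poisson deblurring is replaced by its Huber smoothing with parameter $\mu\in(0,1]$. The image is a periodic function of two continuous variables, subject to nonnegativity and possibly to flux conservation, and it is observed by finitely many sensors with Lipschitz response. We prove that the gradient of every minimizer is at most $K\mu$ outside a compact union of disjoint closed curves of prescribed curvature, where $K$ depends on the data but not on $\mu$. As a consequence, the minimizer is within $O(\mu)$, uniformly and in total variation, of an exact TV minimizer for a background and a flux perturbed by $O(\mu)$. At the sensors with nonzero counts, the smoothing changes the predicted counts by $O(\mu)$. This order is optimal, while the standard argument gives $O(\sqrt\mu)$. For analytic responses, such as those given by Gaussian blur, the curves are finitely many and the jump across each of them is constant. No source condition or nondegeneracy assumption is required. The proof rests on a differential inequality satisfied along the level lines by the weights of the iteratively reweighted norm method.
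\end{abstract}
\end{frontmatter}

\section{Introduction\label{sec:intro}}

In microscopy, astronomy and emission tomography, images must be recovered from blurred photon counts~\cite{Bertero}. A common estimate minimizes the sum of a Kullback-Leibler (KL) divergence and the Total Variation (TV)~\cite{ROF}, which is chosen because it allows sharp edges. Since TV is not differentiable, many solvers work with a smoothed version of it~\cite{VogelOman,Weiss,Zanella}. In particular, the ACQUIRE method of di Serafino, Landi and Viola~\cite{ACQUIRE} combines a Huber function with an iteratively reweighted norm (IRN) approximation~\cite{IRN}. Its convergence theory concerns the smoothed problem. However, the experiments in~\cite{ACQUIRE} show restorations comparable with those of solvers for the original problem, often with the same regularization parameter. This raises the question of what the smoothing does to the restored image, and above all to its edges.

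In order to distinguish an edge from a steep ramp, we keep the data discrete and let the image be a function $u$ on the torus $\Omega=\R^2/\Z^2$, which corresponds to periodic boundary conditions. The count $y_j\ge0$ at the $j$th sensor is modeled as a Poisson variable with mean $(Au+b)_j$, where $b_j>0$ is the background and
$$
 (Au)_j=\int_\Omega a_ju\,dx,\qquad j=1,\dots,m .
$$
Throughout the paper we assume that
\begin{equation}\label{eq:a}
 a_j \mbox{ is Lipschitz continuous},\qquad a_j\ge0,\qquad \sum_{j=1}^m a_j=1 .
\end{equation}
In deblurring, $a_j$ is the convolution of the indicator function of a pixel with the reflected point spread function. Then~\eqref{eq:a} holds for the three blurs tested in~\cite{ACQUIRE}: Gaussian blur, out-of-focus blur, and linear motion in a direction oblique to the pixel sides. In the first case the $a_j$ are real analytic.

For $u\in BV(\Omega)$, let $Du=\nabla u\,dx+D^su$ be the Lebesgue decomposition of its derivative. We set $TV_0(u)=TV(u)=|Du|(\Omega)$ and, for $\mu>0$,
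$$
 TV_\mu(u)=\int_\Omega\phi_\mu(|\nabla u|)\,dx+|D^su|(\Omega),\qquad
 \phi_\mu(r)=\begin{cases} r^2/(2\mu)&\mbox{if } r\le\mu,\\ r-\mu/2&\mbox{otherwise}.\end{cases}
$$
Up to an additive constant, $\phi_\mu$ is the function used in~\cite{ACQUIRE}. Given $\lambda>0$ and $\mu\in[0,1]$, we study the problem
\begin{equation}\label{eq:pb}
\begin{array}{ll}
 \minimize & F_\mu(u)=D_{KL}(Au+b,y)+\lambda\,TV_\mu(u),\\
 \mbox{s.t.} & u\in\mS,
\end{array}
\end{equation}
where $D_{KL}(q,y)=\sum_j\big(y_j\ln(y_j/q_j)+q_j-y_j\big)$, with $0\ln0=0$. The feasible set is either
$$
 \mS_1=\{u\in BV(\Omega):u\ge0\}\qquad\mbox{or}\qquad
 \mS_2=\Big\{u\in\mS_1:\int_\Omega u\,dx=c_0\Big\},
$$
where $c_0>0$ is the prescribed flux, e.g., $c_0=\sum_j(y_j-b_j)$.

Much is known about TV regularization without smoothing, mostly with a quadratic data term, because the level sets of a solution solve a prescribed curvature problem. This has been used to prove convergence of level lines~\cite{CDPP,IMS} and, under a nondegenerate source condition and for low noise, recovery of piecewise constant images~\cite{DDP}. With finitely many measurements some solution is piecewise constant~\cite{Boyer,BrediesCarioni}, and for radial data and a radial analytic kernel the solutions are step functions~\cite{GLV}. The Huber functional does not split into independent problems for the level sets. For this reason Valkonen~\cite{Valkonen} used a different technique to extend to it the theorem of~\cite{CCN}, by which denoising creates no new jumps. That result does not say that jumps survive, and it does not cover deblurring. The usual quantitative information on the smoothing is the bound $0\le TV-TV_\mu\le\mu/2$ (see, e.g., \cite{Weiss}), which gives an error $O(\sqrt\mu)$ in the predicted counts.

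The functional $TV_\mu$ is also the energy of scalar Hencky plasticity. There the Sobolev regularity of the stress is classical~\cite{BensoussanFrehse}, but much less is known about the minimizer itself. The results closest to ours are due to Babadjian and Francfort~\cite{BF1,BF2}. In the absence of a load, and under assumptions on the plastic zone such as convexity and nonempty interior, they show that minimizers are constant along straight characteristic lines, and they obtain continuity and uniqueness results.

In this paper we prove a pointwise gradient bound, with no assumption on the set where $|\nabla u|>\mu$. Let $u$ be any solution of~\eqref{eq:pb} with $\mu\in(0,1]$. Our results are the following.
\begin{itemize}
\item Outside a compact union of disjoint closed curves, $u$ is locally Lipschitz and $|\nabla u|\le K\mu$ (Theorem~\ref{th:gap}). We call this a gradient gap: a level line cannot be steeper than $K\mu$ unless it is one of these curves.
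\item The image $u$ is within $O(\mu)$ of an exact TV restoration for a background and a flux perturbed by $O(\mu)$ (Theorem~\ref{th:split}). The smoothing error in $(Au)_j$ is $O(\mu)$ whenever $y_j>0$, and this order is attained (Theorem~\ref{th:rate}).
\item If the $a_j$ are analytic, then $Du$ consists of a density bounded by $K\mu$ and of constant jumps along finitely many closed analytic curves (Theorem~\ref{th:gauss}).
\end{itemize}
To the best of our knowledge, these results are new. The constants do not depend on $\mu$ or on the solution. They do depend on $A$, $b$, $y$, $\lambda$ and $\mS$, and the bound we obtain for $K$ can be very large. We make no claim about images on a fixed grid.

The main idea is to follow the IRN weight $1/\max\{\mu,|\nabla u|\}$ along a level line. Where $|\nabla u|>\mu$, the level lines solve a second-order differential equation. The weight measures their spacing, and hence solves the linearized equation. Unless such a steep portion closes up, the weight equals $1/\mu$ at both of its ends, and so it cannot be much smaller in between. This picture is borrowed from the Monge problem, where the transport density vanishes at the ends of the transport rays~\cite{EvansGangbo}. Most of our work consists in justifying it for a function which is only known to be in $BV(\Omega)$.

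The paper is structured in the following way. Section~\ref{sec:prelim} collects the tools we need and the optimality condition. In Section~\ref{sec:dual} we study the dual field and its characteristic curves, and in Section~\ref{sec:gap} we prove the gradient gap. The consequences for the smoothing error and for the edges are derived in Section~\ref{sec:effects}. Section~\ref{sec:concl} contains final remarks.

\section{Preliminaries\label{sec:prelim}}

We write $(p_1,p_2)^\perp=(-p_2,p_1)$, and denote by $\mH$ the one-dimensional Hausdorff measure, by $\res$ the restriction of a measure, and by $\ell(\gamma)$ the length of a curve. Curves are Lipschitz and parametrized by arclength. Integrals with no indicated domain are over $\Omega$, and local arguments are carried out in the covering plane.

We start with standard facts on a function $u\in BV(\Omega)\subset L^2(\Omega)$ \cite[Chapter~3]{AFP}. Let $\nu=Du/|Du|$, let $u^-\le u^+$ be the lower and upper approximate limits of $u$, and let $\Gamma_t$ be the essential boundary of $E_t=\{u>t\}$. The coarea formula states that
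\begin{equation}\label{eq:coarea}
 |Du|=\int_\R \mH\res\Gamma_t\,dt,\qquad D1_{E_t}=\nu\,\mH\res\Gamma_t\quad\mbox{for a.e. } t .
\end{equation}
Thus a property that holds $|Du|$-a.e.\ holds $\mH$-a.e.\ on $\Gamma_t$ for a.e.\ $t$. We have $u^-\le t\le u^+$ on $\Gamma_t$. Since $\{u^-<u^+\}$ is $\sigma$-finite for $\mH$, for a.e.\ $t$ we also have
\begin{equation}\label{eq:alt}
 u^-=t=u^+\quad\mbox{or}\quad u^-<t<u^+\qquad \mH\mbox{-a.e. on }\Gamma_t .
\end{equation}
In any orthonormal coordinates $(x_1,x_2)$, the slice $u(x_1,\cdot)$ has locally bounded variation for a.e.\ $x_1$, and its one-sided limits at every point are $u^-$ and $u^+$, in some order. The absolutely continuous, Cantor and jump parts of $D_2u$ are obtained by integrating those of the slices \cite[Theorems~3.107 and~3.108]{AFP}.

A bounded vector field $Z\in W^{1,2}(\Omega;\R^2)$ is identified with its precise representative. This is defined $\mH$-a.e., is the $\mH$-a.e.\ limit of its mollifications, and is absolutely continuous on almost every line with a given direction \cite[Chapter~4]{EvansGariepy}. By mollification, the divergence theorem holds for $Z$, and
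\begin{equation}\label{eq:green}
 \int w\,\dv Z\,dx=-\int Z\cdot Dw\qquad\mbox{for all } w\in BV(\Omega).
\end{equation}
Recall also that $\nabla Z=0$ a.e.\ on $\{Z=0\}$, and $\nabla u=0$ a.e.\ on $\{u=0\}$.

We need Smirnov's decomposition of vector measures. The following form is obtained by combining Theorems~A and~C in~\cite{Smirnov}, after embedding $\Omega$ isometrically in $\R^4$.

\begin{lemma}[Smirnov]\label{lem:smirnov}
Let $N$ be a finite $\R^2$-valued measure on $\Omega$ whose divergence is a finite measure. There is a finite measure $\pi$ on the curves $\sigma$ of finite positive length such that
$$
 \int X\cdot dN=\iint X(\sigma)\cdot\sigma'\,ds\,d\pi(\sigma),\qquad
 \int \eta\,d|N|=\iint\eta(\sigma)\,ds\,d\pi(\sigma)
$$
for all bounded Borel $X$ and $\eta$, and such that the distributions of the two endpoints of $\sigma$ are absolutely continuous with respect to $|N|+|\dv N|$. In particular, $\pi$-a.e.\ curve satisfies $\sigma'=(N/|N|)(\sigma)$ a.e.
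\end{lemma}

Problem~\eqref{eq:pb} has solutions, since $F_\mu$ is lower semicontinuous in $L^1$ and, by~\eqref{eq:a}, coercive on $\mS$ for the $BV$ norm. Comparison with a feasible constant shows that they are bounded in $BV(\Omega)$, uniformly in $\mu\in[0,1]$. Their optimality condition is as follows.

\begin{lemma}\label{lem:opt}
Let $u$ solve~\eqref{eq:pb} with $\mu\in[0,1]$. There is $\xi\in\R$, with $\xi=0$ if $\mS=\mS_1$, such that $u$ minimizes over $\mS_1$ the functional
\begin{equation}\label{eq:J}
 J(w)=TV_\mu(w)-\int gw\,dx,\qquad
 g=\frac1\lambda\bigg(\sum_{j=1}^m\frac{y_j\,a_j}{(Au+b)_j}-1-\xi\bigg).
\end{equation}
Furthermore, $\|g\|_\infty$ and $\Lip(g)$ are bounded independently of $\mu$ and $u$.
\end{lemma}

\begin{proof}
If $\mS=\mS_2$, let $-\xi$ be a subgradient at $c_0$ of the finite convex function $c\mapsto\min\{F_\mu(w):w\in\mS_1,\ \int w\,dx=c\}$, $c\ge0$. In both cases $u$ minimizes $F_\mu(w)+\xi\int w\,dx$ over $\mS_1$, and linearization of the differentiable term gives~\eqref{eq:J}. Since $Au+b\ge b>0$, it only remains to bound $\xi$ when $\mS=\mS_2$. From $J(u)\le J(0)$ and $J(u)\le J(2u)$ we get $0\le\int gu\,dx\le TV(u)$. Hence
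$$
 (1+\xi)\,c_0=\sum_j \frac{y_j(Au)_j}{(Au+b)_j}-\lambda\int gu\,dx
$$
is bounded.
\end{proof}

From now on, $\mu\in(0,1]$, $u$ is a solution of~\eqref{eq:pb}, $g$ is given by Lemma~\ref{lem:opt}, and
\begin{equation}\label{eq:K}
 L=\Lip(g),\qquad \Lambda=\int\max\{g,0\}\,dx,\qquad K=\cosh\frac{\Lambda\sqrt L}{2}.
\end{equation}
These three numbers are bounded independently of $\mu$ and $u$.

\section{The dual field and its characteristics\label{sec:dual}}

We consider the vector field
$$
 z=\frac{\nabla u}{\max\{\mu,|\nabla u|\}},
$$
which satisfies $|z|\le1$. In plasticity $z$ is the stress, and its Sobolev regularity is well known~\cite{BensoussanFrehse}. We give a short proof, which takes the nonnegativity constraint into account.

\begin{lemma}\label{lem:z}
The field $z$ belongs to $W^{1,2}(\Omega;\R^2)$, and
\begin{equation}\label{eq:div}
 -\dv z=g\,1_{\{u>0\}}\ge g\quad\mbox{a.e.}
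\end{equation}
Moreover, $z=\nu$ holds $|D^su|$-a.e., and hence $z=|z|\nu$ holds $|Du|$-a.e.
\end{lemma}

\begin{proof}
Let $w\in\mS_1$. We differentiate $J$ along the segment from $u$ to $w$, using convexity for the singular part, and obtain
\begin{equation}\label{eq:vi}
 \int z\cdot\nabla(w-u)\,dx+|D^sw|(\Omega)-|D^su|(\Omega)\ge\int g\,(w-u)\,dx .
\end{equation}
The function $\phi_\mu(|\cdot|)$ is convex with $(1/\mu)$-Lipschitz gradient. Therefore~\eqref{eq:vi} implies $J(w)-J(u)\ge\frac\mu2\|z_w-z\|_2^2$, where $z_w=\nabla w/\max\{\mu,|\nabla w|\}$. We add these inequalities for the translates $w=u(\cdot\pm e)$, which have the same $TV_\mu$ as $u$:
$$
 \mu\,\|z(\cdot+e)-z\|_2^2\le\int\big(g(\cdot+e)-g\big)\big(u(\cdot+e)-u\big)\,dx\le L\,|e|^2\,TV(u).
$$
Thus $z\in W^{1,2}$. The choice $w=u+\eta$ in~\eqref{eq:vi}, with $\eta\ge0$ smooth, shows that $\zeta=-\dv z-g\ge0$. The choice $w=0$, together with~\eqref{eq:green}, gives
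$$
 \int(1-z\cdot\nu)\,d|D^su|+\int\zeta u\,dx\le0 .
$$
Both integrands are nonnegative, so $z=\nu$ holds $|D^su|$-a.e.\ and $\zeta=0$ a.e.\ on $\{u>0\}$. Almost everywhere on $\{u=0\}$ we have $z=0$, and hence $\dv z=0$.
\end{proof}

By Lemma~\ref{lem:z}, \eqref{eq:coarea} and~\eqref{eq:green}, for a.e.\ $t$ we have
\begin{equation}\label{eq:length}
 \int_{\Gamma_t}|z|\,d\mH=-\int_{E_t}\dv z\,dx\le\Lambda .
\end{equation}

We say that a curve $\gamma$ is \emph{calibrated} if $\gamma'^\perp=z(\gamma)$ a.e. For a curve of finite length, the quantity
$$
 \Phi(\gamma)=\int_0^{\ell(\gamma)} z(\gamma)\cdot\gamma'^\perp\,ds
$$
satisfies $\Phi(\gamma)\le\ell(\gamma)$, with equality if and only if $\gamma$ is calibrated.

\begin{lemma}\label{lem:ode}
Every calibrated curve is of class $C^2$ and solves
\begin{equation}\label{eq:ode}
 \gamma''=g(\gamma)\,\gamma'^\perp .
\end{equation}
\end{lemma}

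\begin{proof}
Consider a subarc of length $\ell$ whose chord has length $c$. Together they form a closed curve, and the cone over this curve from one of its points has area at most $4\ell^2$, counted with multiplicity. The divergence theorem and~\eqref{eq:div} give $\ell\le c+4\|g\|_\infty\ell^2$. The mean square oscillation of $\gamma'$ on the subarc is then $1-c^2/\ell^2\le8\|g\|_\infty\ell$. By Campanato's criterion, $\gamma'$ is H\"older continuous.

Locally, after a rotation, $\gamma$ is thus the graph of a function $h\in C^1(I)$, traversed from left to right. Let $\gamma_\varepsilon$ be the graph of $h+\varepsilon\eta$, with $\eta\in C^1_c(I)$. Then
$$
 \ell(\gamma_\varepsilon)-\ell(\gamma_0)\ge\Phi(\gamma_\varepsilon)-\Phi(\gamma_0)
 =\int_I\int_{h}^{h+\varepsilon\eta}\dv z\,dx_2\,dx_1 .
$$
For a.e.\ $x_1$, the function $z(x_1,\cdot)$ is continuous and has norm one at $h(x_1)$. Furthermore, $\dv z=-g$ a.e.\ on $\{z\ne0\}$. By dominated convergence, the right-hand side is $-\varepsilon\int_I g(x_1,h)\,\eta\,dx_1+o(\varepsilon)$. Since $\varepsilon$ can have either sign, $(h'/\sqrt{1+h'^2})'=g(x_1,h)$ in the weak sense. Hence $h\in C^2$ and
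\begin{equation}\label{eq:graph}
 h''=g(x_1,h)\,(1+h'^2)^{3/2},
\end{equation}
which is equivalent to~\eqref{eq:ode}.
\end{proof}

A concatenation of calibrated curves is calibrated, and so it has no corners. Therefore two calibrated curves passing through a point interior to both have the same tangent there. Since $g$ is Lipschitz, they are pieces of the same solution of~\eqref{eq:ode}. It follows that a calibrated curve defined on an open interval extends to a unique maximal one, again defined on an open interval, which we call a \emph{characteristic}. Distinct characteristics are disjoint. Each of them is either injective, or periodic with a simple closed trace. In the second case we call it a \emph{loop}. We denote by $\Sigma$ the union of all the loops.

\begin{lemma}\label{lem:loops}
The lengths of the loops are bounded above and bounded away from zero. Every sequence of loops has a subsequence which converges in $C^1$ to a loop and whose terms are normal graphs over it. In particular, $\Sigma$ is compact.
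\end{lemma}

\begin{proof}
A contractible loop has total curvature at least $2\pi$, and a noncontractible one has length at least $1$. This gives the lower bound. A contractible loop bounds a disc, so $\ell(\gamma)=\Phi(\gamma)\le\|g\|_\infty$ by the divergence theorem. Two distinct noncontractible loops bound an annulus, so their lengths differ by at most $\|g\|_\infty$. This gives the upper bound.

Along a subsequence, the periods and the initial data converge, and hence the loops converge in $C^1$ to a periodic solution of~\eqref{eq:ode}. Since $\dv z$ is bounded, the equality $\Phi=\ell$ passes to the limit by the divergence theorem, and the limit is a loop. The normal projection onto it is eventually a covering map. The covering has a single sheet, because a simple closed curve winds at most once around an annulus.
\end{proof}

\section{The gradient gap\label{sec:gap}}

Let $R\subset\Omega$ be a Borel set of full Lebesgue measure such that $|D^su|(R)=0$ and $u^-=u^+$ on $R$. We define the normalized IRN weight by
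$$
 W=\frac{\mu}{\max\{\mu,|\nabla u|\}}\ \mbox{ on } R,\qquad W=0\ \mbox{ outside } R .
$$
Then $0\le W\le1$ and $W\,Du=\mu z\,dx$. By Lemma~\ref{lem:z}, $z=\nu$ holds $|Du|$-a.e.\ on $\{W<1\}$. Our goal is a lower bound on $W$. The first step shows that the part of a level line where $W<1$ consists of arcs along which $W$ is continuous.

\begin{lemma}\label{lem:arcs}
For a.e.\ $t$, the set $\Gamma_t\cap\{W<1\}$ coincides, up to an $\mH$-null set, with a countable union of pieces of characteristics, called the steep arcs of level $t$, with the following properties.
\begin{itemize}
\item[(a)] On each steep arc $\gamma$, we have $\gamma'^\perp=\nu$ a.e., and $W$ agrees a.e.\ with a continuous function with values in $[0,1)$.
\item[(b)] Each steep arc is either a loop, or an open arc of length at most $\Lambda$ at both ends of which this function tends to $1$.
\end{itemize}
\end{lemma}

\begin{proof}
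The function $\dv z^\perp\in L^2$ vanishes a.e.\ on $\{z=0\}=\{\nabla u=0\}$. Hence $(\dv z^\perp)\,dx=f\,|Du|$ for some $|Du|$-integrable $f$ vanishing outside $R$. Let $\chi\in C^1_c(\R)$ and $\eta\in C^1(\Omega)$. The measure $D(\chi(u))=\int_\R\chi'(t)D1_{E_t}\,dt$ is a scalar multiple of $Du$, so $z^\perp\cdot D(\chi(u))=0$ by Lemma~\ref{lem:z}. Formula~\eqref{eq:green} with $Z=\eta z^\perp$ gives
$$
 \int\chi(u)\,z^\perp\cdot\nabla\eta\,dx=-\int\chi(u)\,\eta\,\dv z^\perp\,dx .
$$
Since $W$ and $f$ vanish outside $R$, and $u^\pm=t$ on $R\cap\Gamma_t$, the coarea formula turns this into
$$
 \int_\R\chi(t)\int_{\Gamma_t}W\nu^\perp\cdot\nabla\eta\,d\mH\,dt
 =-\mu\int_\R\chi(t)\int_{\Gamma_t}\eta f\,d\mH\,dt .
$$
Here $\chi$ is arbitrary, and we let $\eta$ vary in a countable dense set. Since $\nu^\perp\mH\res\Gamma_t=(D1_{E_t})^\perp$ has zero divergence, for a.e.\ $t$ we obtain
$$
 \dv N=\mu f\,\mH\res\Gamma_t,\qquad\mbox{where } N=-(1-W)\,\nu^\perp\,\mH\res\Gamma_t ,
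$$
and both measures are finite.

Fix such a $t$, for which also~\eqref{eq:length} holds, $\mH(\Gamma_t)<\infty$, and $z=\nu$ $\mH$-a.e.\ on $\Gamma_t\cap\{W<1\}$. Let $\pi$ be given by Lemma~\ref{lem:smirnov}. The distributions of the endpoints have no atoms, because $|N|+|\dv N|$ has none. Moreover, $\pi$-a.e.\ curve $\sigma$ lies in $\Gamma_t\cap\{W<1\}$ for a.e.\ $s$, with $\sigma'^\perp=\nu(\sigma)=z(\sigma)$. Thus it is calibrated, and its interior lies in a characteristic that meets $\Gamma_t$ in a set of positive length. There are only countably many such characteristics, since they are disjoint, and $|N|$ is concentrated on their union.

Let $\gamma:I\to\Omega$ be one of them, and set
$$
 \rho(s)=\int\#\big\{r\in(0,\ell(\sigma)):\sigma(r)=\gamma(s)\big\}\,d\pi(\sigma).
$$
By the formula for $|N|$ in Lemma~\ref{lem:smirnov},
\begin{equation}\label{eq:rho}
 \rho(s)=\big(1-W(\gamma(s))\big)\,1_{\Gamma_t}(\gamma(s))\qquad\mbox{for a.e. } s\in I .
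\end{equation}
Only the curves $\sigma$ that run along $\gamma$ contribute to $\rho$. For such a curve, the integrand is constant near $s$ unless $\gamma(s)$ is an endpoint of $\sigma$, and for each $s$ this exception is $\pi$-null. The integrand is at most $1$ if $\gamma$ is injective, and at most the $\pi$-integrable function $1+\ell(\sigma)/\ell(\gamma)$ if $\gamma$ is a loop. By dominated convergence, $\rho$ is continuous. Similarly, when $s$ tends to a finite end of $I$, the integrand tends to zero unless the limit of $\gamma(s)$ is an endpoint of $\sigma$. Hence $\rho$ tends to zero there.

We define the steep arcs as the connected components of $\{\rho>0\}$, taken on the circle when $\gamma$ is a loop. Then~\eqref{eq:rho} gives the covering property and~(a), the continuous function being $1-\rho$. Since $|z|=1$ a.e.\ on a steep arc, its length is at most $\Lambda$ by~\eqref{eq:length}. Unless the arc is a whole loop, $\rho$ tends to zero at both of its ends, which proves~(b).
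\end{proof}

On a steep arc we identify $W$ with its continuous representative, regarded as a function of arclength. The second step compares the arc with steep arcs of nearby levels.

\begin{lemma}\label{lem:jacobi}
For a.e.\ $t$, on every steep arc of level $t$ the function $W$ has a locally Lipschitz derivative and satisfies
\begin{equation}\label{eq:jacobi}
 \frac{d^2W}{ds^2}\le L\,W\quad\mbox{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
We fix positively oriented orthonormal coordinates $(x_1,x_2)$, taken from a countable dense set of frames, and discard a null set of levels for each frame.

We first relate $W$ to the spacing of the levels. A function of one variable with bounded variation has derivative $+\infty$ almost everywhere with respect to the positive part of its Cantor derivative (de la Vall\'ee Poussin's theorem \cite[Chapter~IV]{Saks}). Together with the slicing properties in Section~\ref{sec:prelim}, this shows that $|Du|$-a.e.\ point $x$ with $\nu_2(x)>0$ falls into one of three cases:
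\begin{itemize}
\item $x\in R$, and the slice $u(x_1,\cdot)$ has derivative $|\nabla u(x)|\,\nu_2(x)$ at $x_2$;
\item $x\notin R$, and the slice is continuous at $x_2$ with derivative $+\infty$;
\item $x\notin R$, and the slice jumps at $x_2$ between $u^-(x)$ and $u^+(x)$.
\end{itemize}
Consequently, for a.e.\ $t$ and $\mH$-a.e.\ $x\in\Gamma_t$ with $\nu_2(x)>0$ and $W(x)<1$, the following holds. If $t_k\to t$, $t_k\ne t$, $x_2^k\to x_2$ and $(x_1,x_2^k)\in\Gamma_{t_k}$, then
\begin{equation}\label{eq:spacing}
 \lim_{k\to\infty}\frac{x_2^k-x_2}{t_k-t}=\frac{W(x)}{\mu\,\nu_2(x)} .
\end{equation}
Indeed, $t_k$ lies between the one-sided limits of the slice at $x_2^k$. In the first two cases the limit is therefore the reciprocal of the derivative. In the third case $u^-(x)<t<u^+(x)$ by~\eqref{eq:alt}, which forces $x_2^k=x_2$ for large $k$.

Next we find arcs to compare with. We keep only the levels for which Lemma~\ref{lem:arcs} and~\eqref{eq:spacing} hold. For a compact interval $I$ with rational ends, consider the set of pairs $(t,h)\in\R\times C^1(I)$ such that the graph of $h$, traversed from left to right, is part of a steep arc of level $t$. Suppose that a pair $(t,h)$ is not a limit of pairs of this set with levels different from $t$. Then some element of a countable base of $\R\times C^1(I)$ contains it and contains no pair with another level. This can happen only for countably many $t$, which we discard for each $I$.

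For any remaining pair $(t,h)$ there are thus pairs $(t_k,h_k)\to(t,h)$ with $t_k\ne t$. Let $Q=\sqrt{1+h'^2}$, so that $\nu_2=1/Q$ a.e.\ on the graph of $h$. By~\eqref{eq:spacing},
$$
 d_k:=\mu\,\frac{h_k-h}{t_k-t}\ \longrightarrow\ d:=WQ\qquad\mbox{a.e. in } I .
$$
Subtracting the equations~\eqref{eq:graph} for $h_k$ and $h$, we get
$$
 d_k''=\beta_kQ^3d_k+B_kd_k',
$$
where $|\beta_k|\le L$ and $B_k\to3gh'Q$ uniformly, with $g$ evaluated on the graph of $h$. The sequence $\{d_k\}$ is bounded in $C^1(I)$. Otherwise, by this equation and the Arzel\`a-Ascoli theorem, a subsequence of $d_k/\|d_k\|_{C^1}$ would converge in $C^1$ to a function of norm one that vanishes a.e. Passing to a subsequence, $d_k\to d$ in $C^1$ and $\beta_k\to\beta$ weakly$^*$ in $L^\infty$. Hence $d'$ is Lipschitz and
\begin{equation}\label{eq:d}
 d''=\beta Q^3d+3gh'Q\,d',\qquad|\beta|\le L .
\end{equation}

Finally, we pass to arclength, whose derivatives are denoted by a subscript $s$. Let $h'=\tan\theta$. Then $W=d\cos\theta$, $(x_1)_s=\cos\theta$ and $\theta_s=g$, so $W_s=d'\cos^2\theta-gd\sin\theta$. This function is Lipschitz, and by~\eqref{eq:d}
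\begin{align*}
 W_{ss}&=d''\cos^3\theta-3gd'\sin\theta\cos\theta-g_s\,d\sin\theta-g^2d\cos\theta\\
 &=\Big(\frac{\beta-g_s\sin\theta}{\cos\theta}-g^2\Big)W
 \le L\,\frac{1+|\sin\theta|}{\cos\theta}\,W .
\end{align*}
Near any point of a steep arc, we can choose the frame and the interval $I$ so that $|\theta|$ is as small as we wish. This proves~\eqref{eq:jacobi}.
\end{proof}

Let $\mL_t$ be the set of the loops contained in $\Gamma_t$ up to an $\mH$-null set. For a.e.\ $t$, we have $\gamma'^\perp=z=\nu$ a.e.\ on these loops, and by~\eqref{eq:length} their total length is at most $\Lambda$. In particular, they are finitely many. The loop through $x\in\Sigma$ depends continuously on $x$ by Lemma~\ref{lem:loops}, so the set of pairs $(x,t)$ such that $x$ lies on a loop of $\mL_t$ is Borel. We can thus define the measure
\begin{equation}\label{eq:T}
 T=\int_\R\ \sum_{\gamma\in\mL_t}\gamma'^\perp\,\mH\res\gamma\ dt ,
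\end{equation}
and state our main result.

\begin{theorem}\label{th:gap}
Assume~\eqref{eq:a}, let $u$ solve~\eqref{eq:pb} with $\mu\in(0,1]$, and let $K$ be given by~\eqref{eq:K}. Then
$$
 Du=G\,dx+T,\qquad |G|\le K\mu\quad\mbox{a.e.}
$$
In particular, $u$ is locally Lipschitz with constant $K\mu$ outside the compact set $\Sigma$, which is a disjoint union of simple closed $C^2$ curves with curvature $g$. The number $K$ is bounded independently of $\mu$ and $u$.
\end{theorem}

\begin{proof}
Let $t$ be as in Lemmas~\ref{lem:arcs} and~\ref{lem:jacobi}, and consider a steep arc of level $t$ which is not a loop. Since $W<1$ on the arc and $W\to1$ at both ends, $W$ attains its minimum at an interior point $s_0$, where its derivative vanishes. By~\eqref{eq:jacobi} and the variation of constants formula,
$$
 W(s)\le W(s_0)\cosh\big(\sqrt L\,(s-s_0)\big).
$$
One of the ends is at distance at most $\Lambda/2$ from $s_0$. Letting $s$ tend to it, we get $1\le K\,W(s_0)$.

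The steep arcs that are loops belong to $\mL_t$. Hence $W\ge1/K$ at $\mH$-a.e.\ point of $\Gamma_t$ outside the loops of $\mL_t$. By~\eqref{eq:coarea} and the identity $W|Du|=\mu|z|\,dx$, we conclude that
$$
 |Du-T|\le|Du|\res\{W\ge1/K\}\le K\,W|Du|\le K\mu\,dx .
$$
The other statements follow from Lemmas~\ref{lem:opt}, \ref{lem:ode} and~\ref{lem:loops}.
\end{proof}

We note that the KL term has been used only through Lemma~\ref{lem:opt}. Thus the bound $|G|\le K\mu$ holds for any minimizer of $J$ over $\mS_1$, for any Lipschitz function $g$.

\section{Effects of the smoothing\label{sec:effects}}

We now compare the solutions of~\eqref{eq:pb} with those of the unsmoothed problem, first under assumption~\eqref{eq:a} alone and then for analytic sensor responses.

\subsection{Results for Lipschitz responses}

The next theorem shows that the solution of the smoothed problem is, up to a small remainder, an exact solution of a nearby unsmoothed problem.

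\begin{theorem}\label{th:split}
Assume~\eqref{eq:a}. There is a constant $C$ such that every solution $u$ of~\eqref{eq:pb} with $\mu\in(0,1]$ can be written as $u=\widehat u+v$, where
$$
 0\le v\le C\mu,\qquad TV(v)\le C\mu,
$$
and $\widehat u$ minimizes $TV(w)-\int gw\,dx$ over $\mS_1$. Consequently, $\widehat u$ solves~\eqref{eq:pb} with $\mu=0$, with background $b+Av$ and, if $\mS=\mS_2$, with flux $c_0-\int v\,dx$.
\end{theorem}

\begin{proof}
The measure $T$ is curl-free, being a superposition of closed curves. Its mean need not vanish, because of the noncontractible loops, and we first correct this. The vector $\int\gamma'\,ds\in\Z^2$ is zero for a contractible loop. The noncontractible loops are simple and disjoint, so for them this vector equals $p$ or $-p$, with a fixed $p\in\Z^2\setminus\{0\}$. Let $T_\pm$ be the parts of~\eqref{eq:T} coming from the loops with vector $\pm p$, and let $\alpha_\pm$ be the integral in $t$ of the number of such loops in $\mL_t$. We may assume $\alpha_+\ge\alpha_-$. Since $Du(\Omega)=0$, we have $(\alpha_+-\alpha_-)\,p^\perp=-\int G\,dx$, and hence $\alpha_+-\alpha_-\le K\mu$.

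Let $T_1=(1-\alpha_-/\alpha_+)\,T_+$, with $T_1=0$ if $\alpha_+=0$. This is a superposition of loops of length at most $\Lambda$, with total weight at most $K\mu$. The measure $T-T_1$ is curl-free and has zero mean. Therefore $u=u_1+v_1$, with $u_1,v_1\in BV(\Omega)$ and
$$
 Du_1=T-T_1,\qquad Dv_1=G\,dx+T_1,\qquad \mathop{\rm ess\,inf}v_1=0 .
$$
Clearly $TV(v_1)\le K(1+\Lambda)\mu$.

We bound the oscillation of $v_1$ on a unit square of the covering plane. The field $G$ is curl-free, so it is the gradient of a $K\mu$-Lipschitz function on the plane. Each lift of a loop occurring in $T_1$ is an unbounded simple curve that separates the plane, and its contribution is the gradient of an indicator function. If the lift meets the unit square, it has length at least $1$ inside the concentric square of side $3$. All the lifts of the loop together have length at most $9\Lambda$ in the latter square, so at most $9\Lambda$ of them meet the unit square. It follows that
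$$
 0\le v_1\le C_1\mu,\qquad C_1=K(2+9\Lambda).
$$

Since $Du_1=z\,|Du_1|$, the coarea formula, \eqref{eq:green} and~\eqref{eq:div} give, for a.e.\ $t$,
\begin{equation}\label{eq:cal}
 TV(1_{\{u_1>t\}})=-\int_{\{u_1>t\}}\dv z\,dx=\int_{\{u_1>t\}\cap\{u>0\}}g\,dx\le\Lambda .
\end{equation}
We set $\widehat u=\max\{u_1,0\}$ and $v=u-\widehat u=\min\{u,v_1\}$, so that $0\le v\le C_1\mu$. We also have $v=v_1+\min\{u_1,0\}$ and $u_1\ge-C_1\mu$. Hence~\eqref{eq:cal} yields $TV(v)\le TV(v_1)+\Lambda C_1\mu$.

For $t>0$ we have $\{u_1>t\}\subset\{u>0\}$, and integration of~\eqref{eq:cal} over $t>0$ gives $TV(\widehat u)=\int g\widehat u\,dx$. On the other hand, every $w\in\mS_1$ satisfies
$$
 TV(w)\ge\int z\cdot Dw=-\int w\dv z\,dx\ge\int gw\,dx .
$$
Thus $\widehat u$ has the stated minimality property. Since $A\widehat u+(b+Av)=Au+b$, the function $-\lambda g$ is the gradient at $\widehat u$ of the convex functional $D_{KL}(Aw+b+Av,y)+\xi\int w\,dx$. The last statement follows.
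\end{proof}

This decomposition doubles the exponent in the standard estimate of the smoothing error.

\begin{theorem}\label{th:rate}
Assume~\eqref{eq:a}. There is a constant $C$ such that, if $u$ solves~\eqref{eq:pb} with $\mu\in(0,1]$ and $u_0$ solves it with $\mu=0$, then
$$
 |(Au-Au_0)_j|\le C\mu\qquad\mbox{for all } j \mbox{ with } y_j>0 .
$$
There are data for which the right-hand side cannot be replaced by $o(\mu)$.
\end{theorem}

\begin{proof}
Since the solutions are bounded in $L^1$, we may assume that $\mu$ is small. Let $g_0$ be the function associated with $u_0$ by Lemma~\ref{lem:opt}. We set $c=1$ if $\mS=\mS_1$, and $c=c_0/\int\widehat u\,dx$ if $\mS=\mS_2$. Then $r=u-c\widehat u$ satisfies $\|r\|_1\le2\|v\|_1=O(\mu)$. By homogeneity, $c\widehat u$ minimizes $TV(w)-\int gw\,dx$ over $\mS_1$, while $u_0$ minimizes $TV(w)-\int g_0w\,dx$. Therefore
$$
 \int(g-g_0)(c\widehat u-u_0)\,dx\ge0 .
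$$
The multipliers $\xi$ do not contribute to this integral, by the choice of $c$. With $d=A(u-u_0)$ and $\omega_j=y_j/\big((Au+b)_j(Au_0+b)_j\big)$, the inequality reads $\sum_j\omega_jd_j\big(d_j-(Ar)_j\big)\le0$. By the Cauchy-Schwarz inequality,
$$
 \sum_j\omega_jd_j^2\le\sum_j\omega_j(Ar)_j^2=O(\mu^2).
$$
When $y_j>0$, the number $\omega_j$ is bounded away from zero uniformly in $\mu$, and the estimate follows.

To show that the order is attained, let $\mS=\mS_1$, let $m\ge2$, and let the $a_j$ be linearly independent. We choose $y>b$ such that $y-b$ is not the image under $A$ of a constant. Let $u_0$ be the constant that minimizes the KL term; it is positive because $y>b$. The corresponding function $\lambda g_0$ has zero mean, is not identically zero, and does not depend on $\lambda$. By the Poincar\'e inequality, $TV(w)\ge\int g_0w\,dx$ for all $w$ if $\lambda$ is large, and then $u_0$ solves the unsmoothed problem.

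By the first part, $g\to g_0$ uniformly as $\mu\to0$. Moreover, $\|z\|_2$ stays bounded away from zero. Otherwise~\eqref{eq:div} would give $g_0\le0$ in the limit, and hence $g_0=0$. Finally, $\int g\,dx\le0$ by~\eqref{eq:div}, and $g$ is a linear combination of the $a_j$ with bounded coefficients. Thus, for some constant $C'$,
$$
 \mu\|z\|_2^2\le\int z\cdot Du=\int gu\,dx\le\int g\,(u-u_0)\,dx\le C'\max_j|d_j| ,
$$
which completes the proof.
\end{proof}

\subsection{Results for Gaussian blur}

Theorem~\ref{th:gap} does not exclude that the loops fill an open set, where the image could have a steep ramp. We show that this does not happen for Gaussian blur or, more generally, for analytic responses. The argument adapts an idea used by Tomi~\cite{Tomi} for Plateau's problem: a nonisolated solution lies in an analytic family, which is incompatible with an extremal choice of that solution.

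\begin{theorem}\label{th:gauss}
Assume~\eqref{eq:a}, with $a_1,\dots,a_m$ real analytic, and let $u$ solve~\eqref{eq:pb} with $\mu\in(0,1]$. Then there are disjoint simple closed analytic curves $\gamma_1,\dots,\gamma_n$, $n\ge0$, and numbers $\delta_i>0$ such that
$$
 Du=\nabla u\,dx+\sum_{i=1}^n\delta_i\,\gamma_i'^\perp\,\mH\res\gamma_i,\qquad|\nabla u|\le K\mu\quad\mbox{a.e.}
$$
Unless $u$ is constant, $\nabla u\ne0$ a.e.\ on $\{u>0\}$. If the unsmoothed problem has no constant solution, then $\sum_i\delta_i\,\ell(\gamma_i)$ is bounded away from zero for small $\mu$.
\end{theorem}

\begin{proof}
The function $g$ is analytic, and hence so are the loops. We prove that they are finitely many. Suppose not, and let $\mA$ be the family of the loops that are limits of other loops. By Lemma~\ref{lem:loops}, $\mA$ is nonempty and compact.

Let $\gamma\in\mA$ and $\ell=\ell(\gamma)$. For the normal graphs $\gamma(s)+h(s)\gamma'(s)^\perp$, the curvature equation takes the form $h''=\Psi(s,h,h')$, where $\Psi$ is analytic and $\ell$-periodic in $s$, and $\Psi(s,0,0)=0$. The loops converging to $\gamma$ give periodic solutions $h_k\to0$ without zeros. A subsequence of $\pm h_k/\|h_k\|_{C^1}$ converges to a nontrivial periodic solution $\psi\ge0$ of the linearized equation. Any zero of $\psi$ would be double, so $\psi>0$. By Sturm's separation theorem, no nontrivial solution of the linearized equation vanishes at both $0$ and $\ell$.

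Let $h(s;r,p)$ be the solution with $h(0)=r$ and $h'(0)=p$. By the implicit function theorem, near the origin the equation $h(\ell;r,p)=r$ is equivalent to $p=p(r)$, with $p(r)$ analytic. The analytic function $h'(\ell;r,p(r))-p(r)$ vanishes at the points $h_k(0)\ne0$, which tend to zero. Hence it vanishes identically, and each $h(\cdot\,;r,p(r))$ defines a closed solution $\gamma^r$ of~\eqref{eq:ode}. The derivative of $h(\cdot\,;r,p(r))$ with respect to $r$, at $r=0$, solves the linearized equation and equals $1$ at $0$ and at $\ell$. It is therefore $\psi/\psi(0)>0$. So, for small $|r|$, the curves $\gamma^r$ foliate a neighborhood of $\gamma$, and every loop sufficiently close to $\gamma$ is one of them.

Let $Y=(\gamma^r)'^\perp$ be the unit normal of this foliation. It points in the direction of increasing $r$, and $\dv Y=-g$. Suppose that $\gamma^r$ is a loop, let $r'<r$, and let $U$ be the region between $\gamma^{r'}$ and $\gamma^r$. By~\eqref{eq:div} and the divergence theorem for $z$ and for $Y$,
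$$
 \Phi(\gamma^{r'})=\Phi(\gamma^r)-\int_U\dv z\,dx\ge\ell(\gamma^r)+\int_Ug\,dx=\ell(\gamma^{r'}).
$$
Thus all the leaves with $r'<r$ are loops. In the region they cover we have $z=Y$, and hence $Du=Y|Du|$ and $|\nabla u|\ge\mu$ a.e. It follows that in this region $u$ is a strictly increasing function of the leaf parameter.

In particular, the trace of $u$ on $\gamma$ from the side $r<0$ is a constant $V(\gamma)\ge0$. The function $V$ is lower semicontinuous on $\mA$. Indeed, by the monotonicity just proved, $V(\gamma^r)\to V(\gamma)$ as $r\uparrow0$, and $V(\gamma^r)\ge V(\gamma)$ whenever $r>0$ and $\gamma^r\in\mA$. Hence $V$ attains its minimum at some $\gamma\in\mA$. But the leaves $\gamma^r$ with $r<0$ belong to $\mA$ and satisfy $V(\gamma^r)<V(\gamma)$, a contradiction.

The formula for $Du$ now follows from Theorem~\ref{th:gap}, where $\delta_i$ is the measure of $\{t:\gamma_i\in\mL_t\}$ and the loops with $\delta_i=0$ are omitted.

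Almost everywhere on $\{u>0\}\cap\{\nabla u=0\}$ we have $z=0$, and hence $g=-\dv z=0$. If this set has positive measure, then $g=0$ by analyticity. In this case $u$ minimizes $TV_\mu$ and is constant.

Finally, as $\mu\to0$, any sequence of solutions has a subsequence converging in $L^1$ to a solution of the unsmoothed problem, since $|F_\mu-F_0|\le\lambda\mu/2$. If no such solution is constant, the lower semicontinuity of $TV$ implies that $TV(u)$ is bounded away from zero for small $\mu$. The last statement follows from $\sum_i\delta_i\,\ell(\gamma_i)\ge TV(u)-K\mu$.
\end{proof}

We observe that, under the assumptions of Theorem~\ref{th:gauss}, the IRN weights at the solution lie between $1/(K\mu)$ and $1/\mu$ almost everywhere. Hence their contrast away from the edges stays bounded as $\mu\to0$.

\section{Conclusions\label{sec:concl}}

We analyzed the Huber smoothing of TV in Poisson deblurring, for periodic images of two continuous variables and Lipschitz sensor responses. We proved that the gradient of every solution is $O(\mu)$ outside a compact union of closed curves of prescribed curvature. It follows that the smoothing acts, up to a remainder of order $\mu$, as a perturbation of order $\mu$ of the background and of the flux. For Gaussian blur, all but $O(\mu)$ of the total variation is carried by exact jumps along finitely many closed curves. The smoothing removes the flat regions of positive intensity from a nonconstant solution, but the slopes replacing them are at most $K\mu$. For fixed data and small $\mu$, it therefore preserves sharp edges and gives little relief from the staircase effect.

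Our argument uses the fact that level lines are one-dimensional, and we do not know whether a gradient gap holds for three-dimensional images. The best dependence of $K$ on $\lambda$, and a version of the results for finite difference discretizations that is uniform in the mesh size, also remain open.

\end{document}
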